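# Filtering Finite-State Lattice Systems in High Dimensions: the Order of the Critical Model Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online filtering of a hidden Markov chain whose $d$ co-ordinates are indexed by a subset of $\mathbb Z^q$, take values in a fixed finite set and interact with their nearest neighbours. Each co-ordinate follows an arbitrary local rule, from which it departs with probability at most $\epsilon$. Each is observed by its own sensor, whose strength $s>0$ (half a Bhattacharyya distance) may be arbitrarily small. The data are generated by the model. Put $\epsilon_*(s)=(s/\log(2+1/s))^{q+1}$.

For $\epsilon\le c\,\epsilon_*(s)$ we give a space-time algorithm which, from a known initial state, samples the whole $d$-dimensional filter with expected total variation error $\delta$, uniformly in time. For fixed $s$ it costs $d\,(d/\delta)^{o(1)}$ per time step. No mixing or weak interaction is assumed. In this regime the filter also forgets its initial condition in $\mathcal O(\log d)$ steps.

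The order of $\epsilon_*$ cannot be improved. For small $s$, a large enough alphabet and $\epsilon\ge C\epsilon_*(s)$, there are time-inhomogeneous models whose filter remembers its initial condition for $e^{\Omega(d)}$ steps, and models for which sampling the filter is at least as hard as decoding random binary linear codes.

## 1 Introduction

This article concerns the computation of the filter $\pi_n=\mathbb P(X_n\in\cdot\mid Y_{1:n})$ when the hidden state has a large number $d$ of co-ordinates and the information in each observation grows with $d$. The bootstrap particle filter then typically needs exponentially many particles [5]. Beskos, Crisan, Jasra, Kamatani and Zhou [4] asked for a method that

1. converges to the true filter as the computational effort grows;
2. spends the same effort at every time step;
3. provably costs less than an exponential in $d$.

Their space-time particle filter introduces the likelihood one co-ordinate at a time. They proved stability properties at cost $\mathcal O(d^2)$ per step for an i.i.d. model, and for a model in which $X_n$ depends on one co-ordinate of $X_{n-1}$. They conjectured a polynomial cost in general. They also suggested that well-designed Markov chain Monte Carlo (MCMC) moves would remove the path degeneracy caused by dependence in time.

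Several other approaches exist. The block particle filter of Rebeschini and van Handel [17] has dimension-free local errors when the local transitions are sufficiently mixing, but it is biased; see [14, 15] for recent developments. Nested samplers [13] approximate the fully adapted particle filter, which itself degenerates in high dimensions [17, Remark 1.1]. The lagged filter of [19] is proved stable when all but a fixed number of co-ordinates evolve independently. These results do not cover strongly interacting, nearly deterministic dynamics seen through poor sensors. For strongly interacting lattice models even stability of the exact filter is delicate [18].

We determine, up to a constant factor, how much model noise a given sensor strength can tolerate when the local dynamics are otherwise arbitrary. We consider finite-state nearest-neighbour models on $\mathbb Z^q$ with every site observed. With the fault probability $\epsilon$ and the sensor strength $s$ defined in Section 2.1, the critical level is
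$$\epsilon_*(s)=\Big(\frac{s}{\log(2+1/s)}\Big)^{q+1}.$$
Below a constant multiple of $\epsilon_*$, properties 1–3 are attained at almost linear cost, on average over data from the model (Theorem 3.1). Above a larger multiple, for small $s$ and a large enough alphabet, no algorithm has polynomial cost on the whole class unless random linear codes can be decoded in polynomial time (Theorem 3.2). Under that standard hardness assumption, the polynomial cost hoped for in [4] is attainable on one side of this threshold and unattainable on the other.

The form of $\epsilon_*$ has a heuristic explanation. A discrepancy that may start anywhere in a space-time box of side $R$ can hide behind about $\log R$ units of entropy. Crossing the box produces about $sR$ units of evidence against it. It therefore survives up to distance $R\approx s^{-1}\log(1/s)$. Uncertainty can be relayed indefinitely only if a typical box contains a new fault, that is, if $\epsilon R^{q+1}\gtrsim1$.

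Several of our tools are borrowed.

- The site-by-site sweep with MCMC mutation is from [4], and a finite window is used in [19].
- Exchanging disagreement clusters between independent samples is due to van den Berg [3].
- Galanis and Štefankovič [8] showed that small disagreement clusters give a weak Poincaré inequality, building on canonical paths [11] and the annealing framework of [9]. Lemma B.3 is a localized form of their argument.
- Counting clusters against Bhattacharyya weights is familiar from coding theory, e.g. [6]. The iteration in Lemma B.1 imitates hole-filling in elliptic regularity.
- The lower bound uses masking and random probing from leakage-resilient cryptography [1, 7, 10, 12], and the concealment of a message by random timing [2].

What is new here is the threshold itself, a restart that works at the critical order, and a matching construction that obtains all its randomness from rare, observed faults.

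Section 2 gives the model and the algorithm. Section 3 states the results, whose proofs are in the appendices. Section 4 has examples and Section 5 concludes.

## 2 The Space-Time Algorithm

### 2.1 Model and Parameters

Let $V\subset\mathbb Z^q$ have $d$ points, and let the local state space $E$ have $b\ge2$ elements. Put $\nu=q+1$. A *site* is a point $t=(n,v)\in\mathbb Z\times V\subset\mathbb Z^\nu$, and $\tau(t)=n$ is its time. Sites are ordered lexicographically, time first. Distances are in the supremum norm. The *scope* of $t$ consists of $t$ and the earlier sites at distance 1, so it has diameter at most 2. A *path* assigns an element of $E$ to each site of a given set.

Given $X_0$, the signal and the observations have joint density
$$\prod_{t:\,1\le\tau(t)\le n}f_t(x)\,g_t(x_t,y_t).$$
Here $f_t(x)$ depends only on the scope of $t$ and is a probability mass function in $x_t$, and $g_t(x_t,\cdot)$ is a probability density. This is an instance of the factorization in [4, (1)]. Both functions may vary with $t$. We make two assumptions, with $\epsilon\in[0,1]$ and $s>0$.

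**(A1)** There are known functions $F_t$ of the earlier co-ordinates in the scope of $t$ such that, for all values of those co-ordinates, $f_t$ gives mass at most $\epsilon$ to $\{x_t\ne F_t(x)\}$.

**(A2)** For all $t$ and all distinct $x,x'\in E$, we have $\int\sqrt{g_t(x,y)g_t(x',y)}\,dy\le e^{-2s}$.

We write $\phi_t(x)=\mathbf 1\{x_t\ne F_t(x)\}$ for the indicator of a *fault*, and $\phi(x,I)=\sum_{t\in I}\phi_t(x)$. In the cost of the algorithm, a function evaluation, an arithmetic operation and a uniform random draw each count as one unit.

Let $A$ be a large constant depending only on $q$. Choose an integer $R\ge1$ with
$$\epsilon R^\nu\le1,\qquad sR\ge A\lambda,\qquad\text{where }\lambda=1+\log(bR^\nu).\tag{1}$$
Appendix B.1 shows that this is possible when $\epsilon\le c\,\epsilon_*(s)$. The accuracy is set by an integer $m$. Put
$$k=mR^\nu,\qquad L=8\lceil\lambda\rceil Rk,\qquad h=\lceil k^{1/\nu^2}\rceil,\qquad\zeta=e^{-m/4}.$$
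The algorithm uses the slightly flattened likelihoods
$$\bar g_t(x,y)=(1-\zeta)g_t(x,y)+\frac\zeta b\sum_{x'\in E}g_t(x',y).$$
Partition $\mathbb Z^\nu$ into cubes of side $h$. A *block* is a connected union of at most $35^\nu k/h$ such cubes, where cubes that touch at a corner count as adjacent.

To sample the filter at time $n$ we use only the times $n-3L,\dots,n$, relabelled $0,\dots,3L$. If $n<3L$ and $X_0=x_0$ is known, we prepend time steps in which the signal equals $x_0$ and is observed exactly.

### 2.2 Step 1: A Pilot Path

For paths on times $0,\dots,2L$, define
$$\mathcal H(z)=\sum_{1\le\tau(t)\le2L}\big\{2\lambda\phi_t(z)-\tfrac12\log\bar g_t(z_t,Y_t)\big\}.$$
Fix the values at time 0 arbitrarily, and start every other $z_t$ at a maximizer of $\bar g_t(\cdot,Y_t)$. While some change of the values inside one block lowers $\mathcal H$ by more than 1, make such a change. Call the resulting path $\hat x$.

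### 2.3 Step 2: The Sweep

Let $W_1$ be the sites with times in $(L,2L]$, let $W_2$ be those with times in $(2L,3L]$, and let $W=W_1\cup W_2$. For $t\in\mathbb Z^\nu$ put
$$\omega_t=\max\big\{1,\ \lambda\,2^{-(\tau(t)-2L)_+/(mR)}\big\}.$$
Thus $\omega=\lambda$ on $W_1$, and $\omega=1$ from time $5L/2$ onwards. Paths are now pinned to $\hat x$ at time $L$. Define
$$\alpha_t(z)=\begin{cases}\exp\{-2\lambda\phi_t(z)-2s\mathbf 1\{z_t\ne\hat x_t\}\},&t\in W_1,\\ f_t(z)\,\bar g_t(z_t,Y_t)\exp\{-(\omega_t-1)\phi_t(z)\},&t\in W_2.\end{cases}$$
For $u\in W$, let $\eta_u$ be the law proportional to $\prod_{t\in W,\,t\le u}\alpha_t$ on paths indexed by $\{t\in W:t\le u\}$. Let $B_u$ be the set of those sites within distance $2k$ of $u$, and let $J_u$ be the number of blocks that meet $B_u$.

Start with the empty path $Z$. For each $u\in W$, in order, do the following.

1. *Extend.* Draw $Z_u$ uniformly if $u\in W_1$, and from $f_u$ if $u\in W_2$.
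2. *Mutate.* Repeat $2m|B_u|^2J_u$ times: choose uniformly a block $K$ that meets $B_u$, and redraw $Z$ on $K\cap B_u$ from its conditional law under $\eta_u$.

The output is the slice of $Z$ at time $3L$. Its law given the data is denoted $\hat\pi_n$.

### 2.4 Remarks

The particle carries no weight, and $N$ particles are obtained from $N$ independent sweeps. Only the last $3L$ observations are stored, so the cost and the memory do not grow with $n$.

The pilot path is generally wrong at a positive fraction of sites. The layer $W_1$ gives the particle room to repair these errors. The extra penalty on faults stops the particle from explaining them by many faults that are individually hard to see. Removing the penalty gradually is what preserves the exact power of the logarithm in $\epsilon_*$.

## 3 Theoretical Results

We write $\|\cdot\|$ for total variation distance, the largest difference over events. Expectations are over data generated by the model.

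### 3.1 Stability Below the Threshold

The next theorem is proved in Appendices A and B.

**Theorem 3.1.** *For every $q\ge1$ and $b\ge2$ there is $c>0$, and for every $s>0$ there are $C_1,C_2<\infty$ depending only on $(q,b,s)$, such that the following holds. Assume (A1–2) with $\epsilon\le c\,\epsilon_*(s)$. Let $\delta\in(0,1/2]$ and $m=\lceil C_1\log(d/\delta)\rceil$. If $X_0$ is fixed and known, then*
$$\sup_{n\ge1}\mathbb E\|\hat\pi_n-\pi_n\|\le\delta.$$
*If $X_0$ has an arbitrary law, unknown to the algorithm, the same bound holds for all $n\ge3L$. In both cases the cost per time step is at most*
$$d\,\exp\big\{C_2(\log(d/\delta))^{1-\gamma}\big\},\qquad\gamma=\frac1{(q+1)(q+2)}.$$

**Corollary 3.1.** *Assume (A1–2) with $\epsilon\le c\,\epsilon_*(s)$, and fix $(q,b,s)$.*

1. *Let $X_0$ be known, and let $Z_n^1,\dots,Z_n^N$ be the outputs of $N\ge2$ independent sweeps with $\delta=1/N$. The cost per time step is $(Nd)^{1+o(1)}$, and for every $\varphi:E^V\to\mathbb R$,*
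$$\sup_{n\ge1}\mathbb E\Big[\Big(\frac1N\sum_{i=1}^N\varphi(Z_n^i)-\pi_n(\varphi)\Big)^2\Big]\le\frac{5\|\varphi\|_\infty^2}N.$$
2. *There is $C_3=C_3(q,b,s)$ such that, for every law of $X_0$, every $\delta\in(0,1/2]$ and all $n\ge C_3\log(d/\delta)$,*
$$\mathbb E\|\mathbb P(X_n\in\cdot\mid X_0,Y_{1:n})-\pi_n\|\le2\delta.$$

*Proof.* Given the data, the average in 1 has variance at most $\|\varphi\|_\infty^2/N$ and squared bias at most $4\|\varphi\|_\infty^2\|\hat\pi_n-\pi_n\|$. For 2, note that $\hat\pi_n$ does not use the initial law when $n\ge3L$. Apply the theorem to the given law and to each point mass, and use the triangle inequality. ∎

**Remark 3.1.** The test function may depend on all $d$ co-ordinates. The transition probabilities may vanish, and the signal need not be ergodic. The cost in Theorem 3.1 is optimal up to the factor $(d/\delta)^{o(1)}$, since the output has $d$ entries.

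### 3.2 Instability and Hardness Above the Threshold

The *decoding problem of size $\kappa$* is to recover $\mathbf e$ from $(\mathbf H,\mathbf{He})$. Here $\mathbf H$ is a uniform $\kappa\times2\kappa$ matrix over $\mathbb F_2$, and $\mathbf e$ is independent of $\mathbf H$ with i.i.d. Bernoulli$(1/32)$ entries. Problems of this type underlie code-based cryptography. The best algorithms known to us, which refine [16], take time exponential in $\kappa$.

The next theorem is proved in Appendix C. Running times in it are measured in bit operations.

**Theorem 3.2.** *For every $q\ge1$ there are $b$, $C_0$ and $s_0>0$ such that the following holds. Fix $s\le s_0$ and $\epsilon\ge C_0\,\epsilon_*(s)$, and consider the models, possibly time-inhomogeneous, that satisfy (A1–2) with these parameters.*

1. *There is $c'>0$ such that, for arbitrarily large $d$, some such model with random $X_0$ has a time $n\ge e^{c'd}$ at which*
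$$\mathbb E\|\mathbb P(X_n\in\cdot\mid X_0,Y_{1:n})-\pi_n\|\ge1/3.$$
2. *Suppose that a randomized algorithm, given any such model as tables of rational numbers, its known initial state and $Y_{1:n}$, outputs a sample with $\mathbb E\|\hat\pi_n-\pi_n\|\le1/2$. Suppose that it takes time at most $T(n,d)$, with $T$ non-decreasing, on tables whose entries come from a fixed finite set. Then the decoding problem of size $\kappa$ can be solved with probability $1/2-o(1)$ in time*
$$T(C'\kappa^2\log\kappa,\ C'\kappa\log\kappa)+\operatorname{poly}(\kappa),\qquad C'=C'(q,s).$$

**Remark 3.2.** Part 1 is unconditional. With Corollary 3.1, it shows that the worst-case memory of the filter jumps from $\mathcal O(\log d)$ to $e^{\Omega(d)}$ as $\epsilon/\epsilon_*(s)$ passes between two constants. The signal in part 1 has long memory itself, so this is not a counterexample to the conjecture of [18] on inheritance of ergodicity.

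**Remark 3.3.** Part 2 also covers offline algorithms. If decoding needs exponential time, it rules out a cost of $\operatorname{poly}(n)\,e^{o(d/\log d)}$.

## 4 Examples

### 4.1 Example 1

Take any nearest-neighbour cellular automaton on $E=\{0,\dots,b-1\}$, and let each update err with probability at most $\epsilon$. Observe each cell with additive $\mathcal N(0,\sigma^2)$ noise. Then (A2) holds with $s=1/(16\sigma^2)$. For $\sigma\ge2$, Theorem 3.1 applies whenever
$$\epsilon\le c(q,b)\,(\sigma^2\log\sigma)^{-(q+1)}.$$
This includes chaotic rules, computationally universal rules such as the Game of Life, and Toom's rule, which on $\mathbb Z^2$ is non-ergodic at small $\epsilon$.

### 4.2 Example 2

Consider a forest-fire model on a subset of $\mathbb Z^2$. Fire spreads deterministically to adjacent trees, while growth and lightning each have probability at most $\epsilon$ per site. At each time, each site is reported exactly with probability $p$ and is otherwise missing. Then (A2) holds with $s=p/2$. Theorem 3.1 applies when $\epsilon\le c\,(p/\log(2/p))^3$, for an absolute constant $c$.

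## 5 Summary

For finite-state lattice models with every site observed, the critical fault rate has order $(s/\log(1/s))^{q+1}$ as $s\to0$. Below it, a space-time sweep is consistent, online and almost linear in $d$, whatever the local rule. Above it, forgetting can fail and filtering can be as hard as decoding.

The constants in the running time are large when $s$ is small, and we have not tested the algorithm numerically. Continuous state spaces and permanently unobserved co-ordinates are not covered. The models in Theorem 3.2 are engineered, and particular natural models may remain tractable at much larger $\epsilon$.

## Appendix A: Preliminary Results

In Appendices A and B, $C$ denotes constants that depend only on $q$, and not on $A$ once $A$ is large. Constants $C'$ may depend on $(q,b,s)$.

### A.1 Geometry

Partition $\mathbb Z^\nu$ into cubes of side $R$, called *boxes*. An *animal* $\Gamma$ is a finite connected union of boxes, and $a(\Gamma)$ is their number. We use the standard bound that at most $(3^\nu e)^a$ animals of $a$ boxes contain a given point. A set of points is *linked* if it is connected by steps of length at most 2.

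For $\psi\ge0$ on $\mathbb Z^\nu$, write
$$\psi(S)=\sum_{t\in S}\psi_t,\qquad[\psi]=\frac1m\max_{a(\Gamma)=m}\psi(\Gamma),\qquad\bar\omega(\Gamma)=R^{-\nu}\omega(\Gamma)\ge a(\Gamma).$$
Functions defined only on some sites are extended by zero.

**Lemma A.1.**

(i) *If $S$ is linked and $|S|\ge R$, the boxes within distance 1 of $S$ form an animal $\Gamma(S)$ with $a(\Gamma(S))\le5^\nu|S|/R$ and $\bar\omega(\Gamma(S))\le C\omega(S)/R$.*

(ii) *If $a(\Gamma)\ge m$, then $\sum_{t\in\Gamma}\omega_t\psi_t\le C[\psi]\,\bar\omega(\Gamma)$.*

*Proof.* (i) The 1-neighbourhood of $S$ is connected, so $\Gamma(S)$ is an animal. Each of its boxes has at least $R$ points of $S$ within distance $2R$: start from a point within distance 1 and grow a linked subset one point at a time. Each point is within distance $2R$ of at most $5^\nu$ boxes, and $\omega$ changes by a factor at most 8 over distance $3R$. Double counting gives both bounds.

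(ii) A tour of a spanning tree lists the boxes of $\Gamma$, each at most $3^\nu$ times, with consecutive boxes adjacent. Cut the list into runs of between $m$ and $2m$ entries. A run is covered by two animals of $m$ boxes, and $\omega$ varies on it by a factor at most 4. It therefore contributes at most $2m[\psi]\max_{\rm run}\omega\le8[\psi]\sum_{Q\in\rm run}\bar\omega(Q)$, with entries counted with multiplicity. Sum over the runs. ∎

**Lemma A.2.** *Every linked set of at most $7^\nu k$ points lies in a block. At most $\exp(C'm^{1-\gamma})$ blocks contain a given point. A product of non-negative functions, one for each scope, can be maximized or sampled over any set of co-ordinates within a block at cost $\exp(C'm^{1-\gamma})$.*

*Proof.* Enlarge the set to a linked set of exactly $7^\nu k$ points, and apply the first bound of Lemma A.1(i) with $h$ in place of $R$. The number of blocks through a point is at most $\exp(Ck/h)$, and $1/\nu^2\ge\gamma$.

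A block has $M\le Ck^{1+(\nu-1)/\nu^2}$ points. Let $\ell=\lceil M^{1/(\nu+1)}\rceil$. For each direction, choose a residue $j$ such that at most $2M/\ell$ points of the block have that co-ordinate equal to $j$ or $j+1$ modulo $\ell$. Enumerate the values at all these points. The remaining points split into groups of size at most $\ell^\nu$, and no scope meets two groups. Each group can thus be enumerated separately. The total cost is $\exp(C'M^{\nu/(\nu+1)})$, and $M^{\nu/(\nu+1)}\le Ck^{1-\gamma}$. ∎

### A.2 Exchanges

For paths $x,z$, let $D(x,z)=\{t:x_t\ne z_t\}$. Its maximal linked subsets are the *clusters*. A scope meets at most one cluster.

Let $(x',z')$ be obtained by exchanging $x$ and $z$ on a union of clusters. On every scope, $(x',z')$ equals $(x,z)$ or $(z,x)$. Hence
$$w(x)w(z)=w(x')w(z')\tag{2}$$
whenever $w$ is a product of functions of single scopes. An exchange does not alter $D$. So if the union of clusters is chosen as a function of $D$, the exchange is an involution.

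### A.3 Three Moment Bounds

From now on we suppose that the sensors are $\bar g_t$ and that their Bhattacharyya coefficients are at most $e^{-s}$. Appendix B.1 justifies this. For a finite set of sites $I$ and a set $O$ of observed sites, put
$$\Lambda_I^O(x)=\sum_{z:\ z=x\text{ off }I}e^{-\lambda\phi(z,I)}\prod_{t\in O:\ z_t\ne x_t}e^s\sqrt{\frac{\bar g_t(z_t,Y_t)}{\bar g_t(x_t,Y_t)}}.$$

**Lemma A.3.** *Let $|I|\le aR^\nu$.*

(i) *For every $x$, we have $\sum_{z=x\text{ off }I}e^{-\lambda\phi(z,I)}\le e^a$.*

(ii) *For the signal started from any state at a time before all sites of $I$, we have $\mathbb Ee^{\phi(X,I)}\le e^{2a}$.*

(iii) *If $Y_t\sim\bar g_t(x_t,\cdot)$ independently for $t\in O$, then $\mathbb E\Lambda_I^O(x)\le e^a$.*

*Proof.* For (i), sum over the sites of $I$ from last to first. Each gives the factor $1+(b-1)e^{-\lambda}\le1+R^{-\nu}$. For (ii), each site gives a conditional factor at most $1+2\epsilon$, and $\epsilon R^\nu\le1$. For (iii), each product over $O$ has mean at most 1, so (i) applies. ∎

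## Appendix B: Proof of Theorem 3.1

### B.1 Reductions

Take $R=\lceil A_1\log(2+1/s)/s\rceil$ with $A_1\ge1$. Then $\log R\le\log A_1+2\log(2+1/s)$, so $sR\ge A\lambda$ if $A_1=A_1(q,b)$ is large. Either $R=1$ or $R\le2A_1\log(2+1/s)/s$. In both cases $\epsilon R^\nu\le1$ with $c=(2A_1)^{-\nu}$. This gives (1).

We may assume that $m$ is so large that $m\ge s$ and $e^{-2s}+3\sqrt\zeta\le e^{-s}$. The Bhattacharyya coefficients of $\bar g_t$ are then at most $e^{-s}$.

The error $\mathbb E\|\hat\pi_n-\pi_n\|$ is the total variation distance between the laws of $(Y_{1:n},\text{output})$ and $(Y_{1:n},X_n)$. Generating the observations in the window from $\bar g_t$ instead of $g_t$ moves each law by at most $3Ld\zeta$. We make this change, at a price of $6Ld\zeta$.

Let $\mathcal F$ be generated by the signal and the observations up to time $2L$.

### B.2 The Pilot Path

The first lemma joins the pilot path to the true signal by a path with few faults.

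**Lemma B.1.** *There is an event $\mathcal G\in\mathcal F$, of probability at least $1-Lde^{-m}$, on which there is a path $\xi$ on times $L,\dots,3L$ with the following properties. It equals $\hat x$ at time $L$, it equals $X$ from time $2L$ onwards, it is $\mathcal F$-measurable on $W_1$, and*
$$[\phi(\xi)\mathbf 1_{W_1}]\le C,\qquad[\mathbf 1_{D(\xi,\hat x)\cap W_1}]\le C\lambda/s.$$

*Proof.* Let $O$ be the sites with times $1,\dots,2L$, and let $D=D(X,\hat x)$. For an animal $\Gamma$ of $m$ boxes, let $\Gamma_j$ be its $j$-neighbourhood and put $I=\Gamma_{3R}\cap O$. The set $\Gamma_{3R}$ is linked and is a union of $7^\nu$ translates of $\Gamma$. It therefore lies in a block.

Let $\mathcal G$ be the event that
$$\phi(X,I)\le Cm\quad\text{and}\quad\log\Lambda_I^O(X)\le Cm$$
for every such $\Gamma$ that meets $O$. Lemma A.3, Markov's inequality and a union bound give the stated probability for a suitable $C$. We work on $\mathcal G$.

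*A local inequality.* Suppose that $\Gamma$ meets $O$ and that $\Gamma_{3R}$ lies in positive times. Call a site *$j$-mixed* if its scope meets both $D\cap\Gamma_j$ and $D\setminus\Gamma_j$. Such a scope meets $D\cap(\Gamma_{j+2}\setminus\Gamma_j)$. By averaging, there is $j\in\{1,\dots,R\}$ for which the number $N_j$ of $j$-mixed sites is at most $2\cdot3^\nu|D\cap\Gamma_{3R}|/R$.

Let $z$ equal $\hat x$ on $\Gamma_j$ and $X$ elsewhere. Let $z'$ equal $X$ on $\Gamma_j$ and $\hat x$ elsewhere. On the scope of a site that is not mixed, the pair $(z,z')$ is a reordering of $(\hat x,X)$. Thus
$$\mathcal H(z)+\mathcal H(z')\le\mathcal H(\hat x)+\mathcal H(X)+4\lambda N_j.$$
The stopping rule of Step 1 gives $\mathcal H(z')\ge\mathcal H(\hat x)-1$. Hence $\mathcal H(z)-\mathcal H(X)\le1+4\lambda N_j$.

Keeping only the term $z$ in $\Lambda_I^O(X)$ gives
$$\lambda\phi(z,I)+s|D\cap\Gamma_j|\le\mathcal H(z)-\mathcal H(X)+2\lambda\phi(X,I)+\log\Lambda_I^O(X).$$
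Since $j\ge1$, the paths $z$ and $\hat x$ have the same faults in $\Gamma$. We conclude that
$$\lambda\phi(\hat x,\Gamma\cap O)+s|D\cap\Gamma|\le C\lambda m+\frac{C\lambda}R|D\cap\Gamma_{3R}|.\tag{3}$$

*Iteration.* Let $M_i$ be the maximum of $|D\cap\Gamma|$ over animals of $m$ boxes that lie in times greater than $3Ri$. Then $M_0\le k$. By (3) and (1), for $A$ large,
$$M_{i+1}\le\frac{C\lambda m}s+\frac{7^\nu C\lambda}{sR}M_i\le\frac{C\lambda m}s+\frac{M_i}2.$$
Hence $M_k\le C\lambda m/s$, because $2^{-k}k\le1\le\lambda m/s$.

An animal of $m$ boxes that reaches time $L$ or later lies in times greater than $L-mR\ge3R(k+1)$. Let $D'$ be the part of $D$ in times $[L,2L]$. The bound on $M_k$, and (3) once more, give
$$[\mathbf 1_{D'}]\le C\lambda/s,\qquad[\phi(\hat x)\mathbf 1_{W_1}]\le C.$$

*The path $\xi$.* Suppose that a linked set $S\subset D'$ has at least $k$ points. Then $a(\Gamma(S))\ge m$, and Lemma A.1 gives
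$$\omega(S)\le C\frac\lambda s\bar\omega(\Gamma(S))\le\frac{C\lambda}{sR}\omega(S),$$
which is impossible for $A$ large. So the clusters of $D'$ have diameter less than $2k<L$.

Let $\xi$ equal $\hat x$ on the clusters of $D'$ that meet time $L$, and $X$ elsewhere. On every scope it agrees with $X$ or with $\hat x$, so $\phi_t(\xi)\le\phi_t(X)+\phi_t(\hat x)$ on $W_1$. Also $D(\xi,\hat x)\cap W_1\subset D'$. The stated bounds follow. ∎

### B.3 Small Clusters Under the Intermediate Targets

Let $\theta_u$ be the minimum of $\eta_u(\mathcal T^c)$ over sets of paths $\mathcal T$ such that every cluster between two members of $\mathcal T$ has fewer than $k$ sites.

**Lemma B.2.** *Fix $u\in W$, and let $Z$ have law $\eta_u$ given $(X,Y)$. Except with probability $C(Ld)^2e^{-m}$, the event $\mathcal G$ holds and every cluster of $D(\xi,Z)$ has fewer than $k$ sites. Moreover, $\mathbb E\theta_u\le C(Ld)^2e^{-m}$.*

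*Proof.* Restrict all paths, and the sets $W,W_1,W_2$, to sites $t\le u$. Condition on $\mathcal F$ and suppose that $\mathcal G$ holds. Put
$$p(x,y)=\prod_{t\in W_2}f_t(x)\bar g_t(x_t,y_t).$$
For each fixed $x_{W_1}$, this is a probability density in $(x_{W_2},y)$. When $x_{W_1}=\xi_{W_1}$, it is the conditional density of $(\xi_{W_2},Y_{W_2})$. We can write $\prod_t\alpha_t=w=p\,e^{-\sum_tU_t}$, where
$$U_t(x)=\begin{cases}2\lambda\phi_t(x)+2s\mathbf 1\{x_t\ne\hat x_t\},&t\in W_1,\\(\omega_t-1)\phi_t(x),&t\in W_2.\end{cases}$$

Fix an animal $\Gamma$ with $a\ge m$ boxes. Let $I=\Gamma\cap W$ and $I_v=\{t\in I:t\le v\}$. Define
$$U(x)=\sum_{t\in I}U_t(x),\qquad\Lambda(x)=\sum_{v\in W}\Lambda_{I_v}^{W_2}(x),$$
$$T(x)=\sum_{t\in I}\omega_t\phi_t(x)+2s\,|D(x,\hat x)\cap I\cap W_1|.$$
Note that $U\le2T$. Let $S=S_\Gamma(Z)$ be the union of the clusters of $D(\xi,Z)$ whose 1-neighbourhood lies in $\Gamma$. Let $(\xi',Z')$ be obtained from $(\xi,Z)$ by exchange on $S$.

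*A change of measure.* For any pair $(x,z)$, let $(x',z')$ be its exchange by the same rule. Then $U_t(x')=U_t(x)$ for $t\notin I$, so (2) gives
$$p(x,y)\,w(z,y)\,e^{U(x')-U(x)}=p(x',y)\,w(z',y).$$
Multiply by a function $\Psi(x',y)\ge0$ and divide by $\sum_zw(z,y)$. Sum over $z$ and over $x$ with $x_{W_1}=\xi_{W_1}$, and integrate over $y$. The exchange is injective, so
$$\mathbb E\big[e^{U(\xi')-U(\xi)}\Psi(\xi',Y)\mid\mathcal F\big]\le\sum_{x':\ x'=\xi\text{ on }W_1\setminus I}\int p(x',y)\Psi(x',y)\,dy.$$
Choose
$$\Psi(x,y)=\exp\{-\lambda\phi(x,I\cap W_1)+\phi(x,I\cap W_2)\}\,\Lambda(x),$$
so that $e^U\Psi=e^T\Lambda$. On the right-hand side, integrate over $y$, then sum over $x'_{W_2}$, then sum over $x'_{W_1}$. Parts (iii), (ii) and (i) of Lemma A.3, in that order, give
$$\mathbb E\big[e^{T(\xi')-2T(\xi)}\Lambda(\xi')\mid\mathcal F\big]\le|W|e^{4a}.\tag{4}$$
Part (iii) also gives $\mathbb E[\Lambda(\xi)\mid\mathcal F]\le|W|e^a$.

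*A deterministic inequality.* In $\Lambda_{I_v}^{W_2}(\xi)$ keep only the term that equals $\xi'$ on $I_v$, and do the converse in $\Lambda_{I_v}^{W_2}(\xi')$. The likelihood ratios cancel in the product. Hence, for every $v\in W$,
$$2s|S\cap W_2\cap I_v|\le\lambda\phi(\xi,I_v)+\lambda\phi(\xi',I_v)+\log\Lambda(\xi)+\log\Lambda(\xi').$$
The function $\omega_t/\lambda$ is non-increasing in $t$ and starts at 1. So $\omega_t/\lambda=\sum_{v\ge t}c_v$ for some probability vector $(c_v)_{v\in W}$. Average the last inequality with these weights. In addition, at each site of $S\cap W_1$ at least one of $\xi,\xi'$ differs from $\hat x$. Together these give
$$\frac{2s}\lambda\omega(S)\le T(\xi)+T(\xi')+\log\Lambda(\xi)+\log\Lambda(\xi').\tag{5}$$

*A union bound.* By (4), (5) and the Cauchy–Schwarz inequality,
$$\mathbb E\Big[\exp\Big\{\frac s\lambda\omega(S)-\frac32T(\xi)\Big\}\Bigm|\mathcal F\Big]\le|W|e^{5a/2}.$$
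Apply Markov's inequality and sum over the animals that meet $W$. Except with probability $|W|^2e^{-m}$, all of them with $a\ge m$ satisfy
$$\frac s\lambda\omega(S_\Gamma(Z))\le\frac32T(\xi)+Ca.$$
By Lemma A.3(ii) and another union bound, $[\phi(X)\mathbf 1_{W_2}]\le C$ except with probability $Lde^{-m}$. In that case Lemmas B.1 and A.1(ii) give $T(\xi)\le C\bar\omega(\Gamma)$ for all these animals.

Hence, except with probability $C(Ld)^2e^{-m}$, the event $\mathcal G$ holds and $Z$ belongs to
$$\mathcal T=\Big\{z:\ \omega(S_\Gamma(z))\le C\frac\lambda s\bar\omega(\Gamma)\text{ for every animal with }a(\Gamma)\ge m\Big\}.$$

*Conclusion.* Let $z,z'\in\mathcal T$, and let $S$ be a maximal linked subset of $D(\xi,z)\cup D(\xi,z')$. Suppose that $|S|\ge k$. Then $\Gamma=\Gamma(S)$ has at least $m$ boxes and $S\subset S_\Gamma(z)\cup S_\Gamma(z')$. Lemma A.1(i) gives $\omega(S)\le C\lambda\,\omega(S)/(sR)$, which is impossible for $A$ large.

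So all clusters of $D(\xi,z)$ and of $D(z,z')$ have fewer than $k$ sites. This proves the first claim. It also shows that $\theta_u\le\eta_u(\mathcal T^c)$ on $\mathcal G$, which proves the second. ∎

### B.4 The Mutation Step

Fix the data and $u\in W$. Let $\mu_u$ be the law obtained by applying the extension step to an exact sample from the previous target. Then $\eta_u\propto G_u\mu_u$, where $G_u>0$ depends only on the scope of $u$ and
$$\max G_u/\min G_u\le\beta:=e^{2\lambda+2s}b/\zeta.$$
Let $P$ be the kernel of one block update.

**Lemma B.3.** *With $M=2m|B_u|^2J_u$, we have $\|\mu_uP^M-\eta_u\|\le\beta\sqrt{2\theta_u+e^{-m}}$.*

*Proof.* We work in $L^2(\eta_u)$. Let $\Pi$ and $\Pi_K$ be the conditional expectations given the co-ordinates outside $B_u$ and outside $K\cap B_u$, respectively. Then $P=J_u^{-1}\sum_K\Pi_K$ is self-adjoint with $P^2\le P$ and $P\Pi=\Pi P=\Pi$. Its Dirichlet form is
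$$\mathcal E(\psi)=J_u^{-1}\sum_K\|\psi-\Pi_K\psi\|_2^2.$$
The density of $\mu_uP^j$ with respect to $\eta_u$ is $\psi_j=P^j\psi_0$. All these densities take values in $[0,\beta]$, and $\psi_0$ depends only on the scope of $u$.

*Outside $B_u$.* For independent $Z,Z'\sim\eta_u$,
$$\|\Pi\psi_0-1\|_2^2=\tfrac12\mathbb E\big[(\psi_0(Z)-\psi_0(Z'))(\Pi\psi_0(Z)-\Pi\psi_0(Z'))\big].$$
The integrand vanishes unless a cluster meets the scope of $u$. If that cluster has fewer than $k$ sites, it lies in $B_u$. Exchanging it then preserves the law of the pair and changes the sign of the integrand. The remaining case has probability at most $2\theta_u$. So $\|\Pi\psi_0-1\|_2^2\le\beta^2\theta_u$.

*Inside $B_u$.* Now let $Z,Z'\sim\eta_u$ agree outside $B_u$ and be conditionally independent inside it. For $\psi$ with values in $[0,\beta]$,
$$\|\psi-\Pi\psi\|_2^2=\tfrac12\mathbb E(\psi(Z)-\psi(Z'))^2.$$
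Let $Z^{(i)}$ equal $Z'$ on the clusters that meet the first $i$ sites of $B_u$, and $Z$ elsewhere. These paths lead from $Z$ to $Z'$, and each has law $\eta_u$ by (2).

Outside an event of probability $2\theta_u$, consecutive paths differ only inside a single block. Their $\psi$-values then differ by at most $\chi(Z^{(i-1)})+\chi(Z^{(i)})$, where $\chi=\max_K|\psi-\Pi_K\psi|$. Since $\|\chi\|_2^2\le J_u\mathcal E(\psi)$, Minkowski's inequality gives
$$\|\psi-\Pi\psi\|_2^2\le2|B_u|^2J_u\,\mathcal E(\psi)+\beta^2\theta_u.$$
Put $v_j=\|\psi_j-\Pi\psi_0\|_2^2$. Then
$$v_{j+1}\le v_j-\mathcal E(\psi_j)\le v_j-\frac{v_j-\beta^2\theta_u}{2|B_u|^2J_u},$$
so $v_M\le\beta^2(\theta_u+e^{-m})$. Finally, $\|\psi_M-1\|_2^2=v_M+\|\Pi\psi_0-1\|_2^2$. ∎

### B.5 Proof

Markov kernels do not increase total variation, so the errors of the mutation steps add. By Lemmas B.2 and B.3 and Jensen's inequality, the expected distance between the law of the final path and the final target is at most
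$$2Ld\cdot\beta\cdot CLd\,e^{-m/2}\le C'(md)^2e^{-m/4}.$$

It remains to compare the final target with the true filter. Let $Z$ be an exact sample from that target, given $(X,Y)$. If $\mathcal G$ holds and all clusters of $D(\xi,Z)$ have fewer than $k$ sites, exchange $X$ and $Z$ on the clusters that meet time $3L$. Otherwise do nothing.

This map is an involution. It affects only factors at times later than $5L/2$, where $\xi=X$ and $\alpha_t=f_t\bar g_t$. By (2), it preserves the joint law of the entire signal, the entire data record and $Z$. By Lemma B.2, the exchanged signal equals $Z$ at time $3L$, except with probability $C(Ld)^2e^{-m}$. So the last slices of $Z$ and of $X$, each taken jointly with the data, have laws within this distance.

Adding the error from Appendix B.1, we obtain
$$\mathbb E\|\hat\pi_n-\pi_n\|\le C'(md)^2e^{-m/4},$$
which is at most $\delta$ when $C_1$ is large. The argument uses nothing about the law of the signal at the start of the window, so it covers both cases of the theorem.

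For the cost, note that $\mathcal H$ starts within $4\lambda Ld$ of its minimum. Step 1 therefore makes at most $4\lambda Ld$ changes. After a change, only blocks within distance 2 of the changed block need to be examined again. Step 2 visits $2Ld$ sites. By Lemma A.2, both steps cost at most $d\exp(C'm^{1-\gamma})$. ∎

## Appendix C: Proof of Theorem 3.2

We first make the lattice simulate a circuit whose wires are only rarely visible. We then design a circuit that hides its input despite these leaks. Bits are added modulo 2.

### C.1 Covert Wires and Coins

An *array* is a line of cells that works in rounds. In each round a cell receives a bounded number of bits along *wires* from itself and its two neighbours, and a bounded number of random bits from *coins*. It sends Boolean functions of these bits along its outgoing wires. It may also *display* a bit, by holding it in a fixed register for a prescribed time.

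Take $E=\{0,1\}^{j_0}$, and call the $j_0$ bits at a point its *registers*. Each register is observed with an independent error of rational probability $p$, where
$$e^{-3s}\le2\sqrt{p(1-p)}\le e^{-2s}.$$
Then (A2) holds.

**Lemma C.1.** *Fix $\rho>0$ and a bound on the number of wires and coins per cell. There are $j_0,C_0,s_0$ such that, for $s\le s_0$, every such array is simulated by a model satisfying (A1) with $\epsilon=C_0\epsilon_*(s)$. Each cell uses a number of points, and each round a number of time steps, that do not depend on the array.*

*The joint law of the array's bits and the observations can be generated as follows. Each wire and each coin is independently marked* exposed *with probability at most $\rho$. Given the marks:*

- *the coins are independent, and the unexposed ones are fair;*
- *given also the bits, the observations of different wires, coins and displays are independent;*
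- *those of an unexposed wire or coin have a fixed law, and those of an exposed one, or of a display, depend only on its bit;*
- *all remaining observations are independent noise.*

*Unconditionally, each coin equals 1 with probability at most $1/2$.*

*Proof.* Let $N_0$ be a large integer and $c_1>0$ a small constant. Put $\ell=2\lceil s^{-1/2}\rceil$, and let $R_0$ be the largest multiple of $\ell$ not exceeding $c_1s^{-1}\log(1/s)$. Place cell $i$ at $v_i=(iR_0,0,\dots,0)$ and give it the cube $v_i+[0,R_0)^q$. A round lasts $(q+3)R_0$ steps.

*Sources.* Each wire and each coin has its own source, consisting of a funnel and a ring. The funnel has one register at each point of the cube. At every step its contents move one step closer to $v_i$ in $\ell^1$-distance, along a fixed tree, and contents that meet are added. From $v_i$ they are added into the ring, which has $\ell$ registers and is shifted cyclically at every step.

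During the first $R_0$ steps of the round before the source is used, each funnel register is flipped independently with probability $N_0/R_0^\nu$. These flips are the only faults of the model. A flip at $(n,v)$ has *lane* $n+|v-v_i|_1$ modulo $\ell$. All lanes are equally likely. Each register of the source, at a given time, can be reached from only one lane.

*Coins.* A register at $v_i$ adds up the $\ell$ ring entries as they pass, during the last $\ell$ steps before the bit is needed. The result is the parity of the number of flips. It equals 1 with a probability in $[1/2-e^{-2N_0},1/2]$.

*Wires.* The bit waits in a register at $v_i$ until a one passes in the ring, or for $\ell$ steps if none does. It then travels along a shift register to the receiving cell, where it waits for the end of the round. The shift register is folded, and its length is chosen so that the total waiting time is $\mathcal O(\ell)$. The wire always delivers the correct bit.

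Registers are cleared after use, and even and odd rounds use separate copies. A number $j_0$ of registers per point that does not depend on $s$ therefore suffices. At a given time, a register belongs to at most one wire, coin or display, and otherwise it holds zero. For small $s$, the fault probability per site is at most $j_0N_0/R_0^\nu\le C_0\epsilon_*(s)$.

*Covertness.* Consider one wire with a given bit, or one coin. Outside an event of probability $1/N_0+4N_0^2/\ell$, its source has between 1 and $2N_0$ flips, all in different lanes. Condition on this and on the number of flips.

Let $\mathsf P$ be the random set of its register-time pairs that hold a one, and let $\mathsf P'$ be an independent copy. Let $\chi^2$ be the chi-squared divergence of its observations from their law when all registers hold zero. Expanding the square gives
$$1+\chi^2=\mathbb E\Big[\Big(\frac1{p(1-p)}-3\Big)^{|\mathsf P\cap\mathsf P'|}\Big]\le\mathbb Ee^{24s|\mathsf P\cap\mathsf P'|}.$$
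We always have $|\mathsf P|\le CN_0R_0$. The two copies share a lane with probability at most $4N_0^2/\ell$. If they share none, their departure times also differ, so they overlap only in the waiting or summing registers. Hence
$$1+\chi^2\le e^{Cs\ell}+\frac{4N_0^2}\ell\,s^{-CN_0c_1}.$$
Choose $c_1$ so that $CN_0c_1\le1/4$. The right-hand side then tends to 1 as $s\to0$.

Take $N_0$ large and then $s$ small. The two observation laws of a wire then have a common minorant of mass at least $1-\rho$. For a coin, the two measures $\mathbb P(\text{bit}=i,\ \text{observations}\in\cdot)$, $i=0,1$, have a common minorant of mass at least $(1-\rho)/2$. Declare the wire or coin unexposed when the common part is used. Different sources are independent, which gives the stated description. ∎

### C.2 Patches

A *word* consists of $r$ bits held by consecutive cells. Its *value* is their sum.

A *patch* is an $r\times r$ grid that refreshes a word. The bits of the word enter the bottom row from below. Each horizontal edge carries a fresh coin. Each vertex sends upwards the sum of the bit from below and the coins on its horizontal edges. The word that leaves the top row has the same value as the one that entered.

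An array performs a patch with two rounds per row. It can also move the word by one cell per row. Attach each wire or coin to an endpoint of the edge whose bit it carries, so that at most $j_1$ are attached to any vertex, where $j_1$ is an absolute constant. Call a vertex *open* if none of those attached to it is exposed.

A *core* of the patch is a connected component of open vertices that contains at least $0.9r$ vertices of the bottom row and at least $0.9r$ of the top row. There is at most one.

**Lemma C.2.** *If $\rho$ is a small enough absolute constant, a patch has a core with probability at least $1-e^{-r}$.*

*Proof.* Suppose that there are fewer than $0.9r$ vertex-disjoint open bottom-to-top crossings. By Menger's theorem, fewer than $0.9r$ open vertices meet all open crossings. By planar duality, there is then a self-avoiding left-to-right path, with diagonal steps allowed, that has $l\ge r$ vertices of which at least $l/10$ are closed. This has probability at most
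$$\sum_{l\ge r}r\,16^l(j_1\rho)^{l/10}\le e^{-r}/2.$$
The same bound holds with the directions interchanged. An open left-to-right crossing meets every bottom-to-top crossing, and so joins them in one component. ∎

We will use the following operation. Take an open path from a bottom vertex to a top vertex. Flip the bit entering it, the bit leaving it, and the bits on all its edges. Every vertex sees an even number of flips, so the result is again a valid execution of the patch. The value of the word has changed, but no exposed wire or coin has.

### C.3 Proof of Part 1

Pass one word through $\lfloor e^{r/2}\rfloor$ successive patches, and let $n$ be the final time. Let $X_0$ be the state at the end of the preliminary round that fills the first sources, with the word consisting of independent fair bits. The value of the word is a function of $X_0$, and also a function of $X_n$.

With probability $1-o(1)$ every patch has a core. This event depends only on the marks. At each junction between two patches, choose a column whose end vertices lie in both cores. Join the chosen columns by open paths and flip along them.

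Given the marks, this is a measure-preserving bijection of the initial word and the unexposed coins. It changes the value and preserves the conditional law of the observations. So, on this event, the value is a fair bit independent of $Y_{1:n}$.

It follows that $\pi_n$ gives the true value an expected probability of $1/2+o(1)$, whereas conditioning on $X_0$ determines it. Since $d=rR_0^q$ and $n\ge\lfloor e^{r/2}\rfloor$, part 1 follows. ∎

### C.4 Proof of Part 2

*The array.* Let $r=\lceil4\log\kappa\rceil$ and $\mathbf H\in\mathbb F_2^{\kappa\times4\kappa}$. Place $4\kappa$ words side by side. Word $j$ starts with the bit $\mathbf e_j$ in a column $i_j$ and zeros elsewhere, where $\mathbf e_j$ is the product of five coins. The columns $i_j$ are part of the model's description. We choose them independently and uniformly. In each *stage*, every word passes through a patch.

For each row $l$ of $\mathbf H$ in turn, an additional word, the accumulator, starts from zero and moves along the line. It also passes through a patch in each stage, advancing by one word. When it is aligned with word $j$ between two stages, word $j$ is added to it, cell by cell, if $\mathbf H_{lj}=1$. After a last patch its bits are summed, and the result $(\mathbf{He})_l$ is displayed for $\kappa$ steps.

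Let $n$ be the end of the stage in which the last display finishes. The initial state is zero, and
$$d=\mathcal O(\kappa\log\kappa),\qquad n=\mathcal O(\kappa^2\log\kappa).$$
The layout of the wires and coins does not depend on $\mathbf H$.

*The filter determines $\mathbf e$.* Let $\mathbf H$ be uniform. With probability $1-o(1)$, majority votes on the displays give $\mathbf{He}$, and $\mathbf e$ has weight at most $4\kappa/30$. There are at most $2^{0.85\kappa}$ vectors of at most that weight. Each one other than $\mathbf e$ has the same image under $\mathbf H$ with probability $2^{-\kappa}$.

So $\mathbf e$ equals a function of the model and $Y_{1:n}$ with probability $1-o(1)$. It is also the list of the values of the words in $X_n$. A sample with expected error at most $1/2$ therefore reveals $\mathbf e$ with probability at least $1/2-o(1)$.

*The observations can be simulated.* There are $\mathcal O(\kappa^3)$ patches, so all of them have cores with probability $1-o(1)$. Call $j$ *safe* if its five coins are unexposed and the bottom vertex in column $i_j$ lies in the core of its first patch. These events are independent, and each has probability at least $0.8$ for small $\rho$ and large $\kappa$. So at least $2\kappa$ indices are safe with probability $1-o(1)$. Fix columns and marks with both properties.

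Let $\Delta$ be supported on the safe indices, with $\mathbf H\Delta=0$. Replacing $\mathbf e$ by $\mathbf e+\Delta$ changes the values in a certain set of patches. At most four patches meet at any junction, so some column has its end vertices in all their cores. Choose such a column at every junction, the column $i_j$ at the input of word $j$, and any core vertex at the top of a final patch. In every patch whose value changes, flip along an open path between its two chosen columns.

At a junction all flipped bits lie in one column, so they are consistent with the cell-by-cell addition. The last patch of each accumulator is untouched, because $\mathbf H\Delta=0$. We obtain a valid execution with input $\mathbf e+\Delta$, in which no exposed wire, exposed coin or display has changed. The map is a translation of the unexposed patch coins, so it preserves their law.

Hence, given the marks and the input coins, the law of $Y_{1:n}$ depends on the safe inputs only through their contribution to $\mathbf{He}$.

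*The reduction.* We are given an instance $(\mathbf H',\mathbf H'\mathbf e')$ of the decoding problem.

1. Draw the columns $i_j$ and the marks.
2. Put the columns of $\mathbf H'$ at the first $2\kappa$ safe indices, and fill the rest of $\mathbf H$ uniformly.
3. Draw the input coins of the other indices from their law given the marks.
4. Find any solution $\tilde{\mathbf e}$ of $\mathbf H'\tilde{\mathbf e}=\mathbf H'\mathbf e'$ by Gaussian elimination.
5. Run the array with $\tilde{\mathbf e}$ at the chosen indices, and generate $Y_{1:n}$ as in Lemma C.1.
6. Apply the sampler, and output the values of the words at the chosen indices.

Steps 1–5 take polynomial time, up to an error probability $o(1)$, because the laws in Lemma C.1 are finite, rational and independent of $\kappa$. Safe inputs are i.i.d. Bernoulli$(1/32)$, exactly as $\mathbf e'$ is. By the invariance just proved, using $\tilde{\mathbf e}$ in place of $\mathbf e'$ does not change the conditional law of the observations.

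Up to $o(1)$ in total variation, the model, the input containing $\mathbf e'$ and the simulated observations therefore have their true joint law. The output equals $\mathbf e'$ with probability at least $1/2-o(1)$. ∎
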